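# Simultaneous approximation by spherical neural networks on arbitrary subsets of the sphere

Claude

*Autonomous unpublished manuscript*

**Keywords:** Spherical neural networks; Simultaneous approximation; Laplace–Beltrami operator; Covering number

**Abstract.** Lin and Cao proved that a spherical neural network (SNN) with about $n^d$ neurons approximates a function on $\mathbf S^d$, together with its Laplace–Beltrami derivatives, as well as spherical polynomials of degree $n$ do. We show that, in their Jackson estimate for uniform approximation on any set $K\subset\mathbf S^d$, the number $n^d$ can be replaced by the number of caps of radius $1/n$ needed to cover $K$. This holds for every smooth non-polynomial activation function, with no logarithmic loss and with constants independent of $K$. If $O(\delta^{-s})$ caps of radius $\delta$ cover $K$, the rate for $M$ neurons and smoothness $r$ improves from $M^{-r/d}$ to $M^{-r/s}$. This exponent is the best possible under these assumptions.

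## 1. Introduction

Data on a sphere seldom fill it. Satellite measurements lie along ground tracks, tide gauges along coastlines, and epicentres along faults. One would like the size of a model for such data to be governed by the set where the model is used, even if that set has no regularity.

The classical tools are spherical polynomials (SPs) [3] and spherical basis functions (SBFs) [18]. With $M$ terms, both approximate functions of smoothness $r$ on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$ at the rate $M^{-r/d}$. For SBFs this is proved under conditions on the harmonic coefficients of the kernel.

A more flexible tool is the spherical neural network (SNN)
$$
N(x)=\sum_{i=1}^M a_i\,\sigma(\langle w_i,x\rangle+b_i),\qquad w_i\in\mathbf R^{d+1},\quad a_i,b_i\in\mathbf R. \tag{1.1}
$$
Lin, Cao and Xu [11] obtained the rate $M^{-r/(d-1)}$ with a specially constructed activation function $\sigma$. Lin and Cao [10] then treated general smooth non-polynomial $\sigma$. Their Theorem 3 states that $M\sim n^d$ neurons suffice for
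$$
\|\Delta^kf-\Delta^kN\|_p\le C\,\omega^r_p(\Delta^kf,1/n), \tag{1.2}
$$
where $\Delta$ is the Laplace–Beltrami operator and $\omega_p^r$ is a modulus of smoothness. They list validity on arbitrary subsets of $\mathbf S^d$ among the advantages of their method. The number of neurons, however, stays of order $n^d$ however small the subset is, because the network imitates a general SP of degree $n$.

We prove that the uniform version of (1.2) holds on any set $K$ with a bounded number of neurons per cap in a covering of $K$ by caps of radius $1/n$. No decay, growth or spectral condition is imposed on $\sigma$. The main step is a rescaling argument. It shows that a bounded number of neurons can always imitate either a decaying bump or, in mean square, a stationary wave. Either alternative gives an integral representation of SPs with bounds of the right order at every degree. A discrepancy argument then reduces the integral to a short sum on $K$.

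Section 2 recalls facts about spherical harmonics and states the representation. Section 3 gives the main results and compares them with earlier work. Section 4 contains the proofs.

## 2. Spherical harmonics and a representation lemma

Throughout, $d\ge2$, and **$\sigma\in C^\infty(\mathbf R)$ is not a polynomial**. The set of SNNs with at most $M$ neurons is $\Sigma_M$. For nonempty $K\subset\mathbf S^d$, let $J(K,\delta)$ be the least number of closed caps of geodesic radius $\delta$ that cover $K$, and put $\|f\|_K=\sup_K|f|$. The norms $\|\cdot\|_p$ refer to the normalized surface measure $\mu$ on the whole sphere, and $\nabla^l$ is the $l$-th covariant derivative. Constants $C,c>0$ may depend on $\sigma$, $d$ and the parameters declared fixed in a statement, but on nothing else.

The following facts can be found in [3]. Let $\mathbf H_j$ be the space of spherical harmonics of degree $j$, and let $\Pi_n=\bigoplus_{j\le n}\mathbf H_j$. By the Funk–Hecke formula, the integral operator with kernel $g(\langle x,y\rangle)$ acts on $\mathbf H_j$ as multiplication by
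$$
\widehat g(j)=c_d\int_{-1}^1g(t)P_j^{d+1}(t)(1-t^2)^{d/2-1}dt,
$$
where $P_j^{d+1}$ is the Legendre polynomial with $P_j^{d+1}(1)=1$. On functions of $t=\langle x,y\rangle$,
$$
\Delta g=(1-t^2)g''-d\,t\,g'. \tag{2.1}
$$

Fix a smooth function $\eta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $V_n$ act on $\mathbf H_j$ as multiplication by $\eta_0(j/n)$. It maps into $\Pi_{2n}$, fixes $\Pi_n$ and commutes with $\Delta$. For fixed $k,a\ge0$ its kernel $\Phi_n$ satisfies
$$
|\Delta_x^k\Phi_n(\langle x,y\rangle)|\le Cn^{d+2k}\bigl(1+n\operatorname{dist}(x,y)\bigr)^{-a}; \tag{2.2}
$$
see [3, Section 2.6] and (2.1). In particular, $\|f-V_nf\|_p\le CE_n(f)_p$, where $E_n(f)_p=\inf_{P\in\Pi_n}\|f-P\|_p$.

As in [10], put $\omega_p^r(f,t)=\sup\|(I-T_\rho)^rf\|_p$, where $T_\rho f=f\circ\rho$ and $\rho$ runs over the rotations that move no point by more than $t$. We have $\omega^r_p(f,\theta t)\le C\theta^r\omega_p^r(f,t)$ for $\theta\ge1$, and the Jackson inequalities [3,5]
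$$
E_n(f)_p\le C(n+1)^{-2k}E_n(\Delta^kf)_p,\qquad E_n(f)_p\le C\omega_p^r\Bigl(f,\frac1{n+1}\Bigr),\qquad n\ge0. \tag{2.3}
$$
The case $n=0$ of the second inequality follows from the case $n=1$, since $\omega_p^r(\cdot,1)$ is a norm on $\Pi_1/\Pi_0$.

We also need an observation about concentrated kernels. Let $g$ be a fixed continuous function on $[0,\infty)$ such that $\int_0^\infty g(u)u^{d/2-1}du$ converges absolutely and is not zero. Put $g_\Lambda(t)=g(\Lambda(1-t))$. Then there are $a\ge1$ and $c>0$ such that, for all $\nu\in\mathbf N$,
$$
|\widehat{g_\Lambda}(j)|\ge c\Lambda^{-d/2}\qquad(0\le j\le2\nu,\ \ \Lambda\ge a\nu^2). \tag{2.4}
$$
Indeed,
$$
\Lambda^{d/2}\widehat{g_\Lambda}(j)=c_d\int_0^{2\Lambda}g(u)P_j^{d+1}(1-u/\Lambda)\,u^{d/2-1}(2-u/\Lambda)^{d/2-1}du .
$$
Here $|P^{d+1}_j|\le1$, and Markov's inequality gives $|1-P_j^{d+1}(1-u/\Lambda)|\le j^2u/\Lambda$. By dominated convergence, the integral has a nonzero limit as $(1+j^2)/\Lambda\to0$.

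The following representation, proved in Section 4, takes the place of the decomposition into ridge polynomials used in [10].

**Lemma 1.** *Fix $m\in\mathbf N$. There is a constant $C$ with the following property. For each $\nu\in\mathbf N$ there are a compact set $Z$, a finite positive measure $\lambda$ on $Z$, and networks $\Psi_z\in\Sigma_C$, depending continuously on $z\in Z$ in the $C^m$ norm, such that:*

*(a) for $x\in\mathbf S^d$ and $0\le l\le m$,*
$$
\int_Z|\nabla^l\Psi_z(x)|^2d\lambda(z)\le C\nu^{2l};
$$

*(b) for every $Q\in\Pi_{2\nu}$ there is a continuous function $a$ on $Z$ with*
$$
Q=\int_Za(z)\Psi_z\,d\lambda(z),\qquad \|a\|_{L^2(\lambda)}\le C\nu^{d/2}\|Q\|_2 .
$$

Neither the number of neurons in $\Psi_z$ nor the constants depend on $\nu$, although $\sigma$ may grow or oscillate arbitrarily fast.

## 3. Simultaneous approximation capability of SNNs on subsets

Theorem 1 concerns polynomial targets, and Theorem 2 is the Jackson estimate. Theorem 3 gives rates in terms of the number of neurons, and Theorem 4 gives a lower bound.

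**Theorem 1.** *Fix $2\le p\le\infty$, $\beta>0$ and an integer $k_0\ge0$. Suppose that $K$ is covered by $J$ caps of radius $1/n$. Let $P=\sum_iP_i$ be a finite sum with $P_i\in\Pi_{\nu_i}$ and $1\le\nu_i\le n$. Then there is $N\in\Sigma_{CJ}$ such that*
$$
\|\Delta^kP-\Delta^kN\|_K\le Cn^{2k}\Bigl(\frac{n^d}{J}\Bigr)^{1/p}\sum_i\Bigl(\frac{\nu_i}n\Bigr)^\beta\|P_i\|_p,\qquad k=0,\dots,k_0 .
$$

**Theorem 2.** *Fix integers $r\ge1$ and $k_0\ge0$. Let $K\subset\mathbf S^d$ be nonempty, let $n\in\mathbf N$, and put $J=J(K,1/n)$. For every $f\in C^{2k_0}(\mathbf S^d)$ there is an SNN $N$ with at most $CJ$ neurons such that*
$$
\|\Delta^kf-\Delta^kN\|_K\le C\,\omega_\infty^r(\Delta^kf,1/n),\qquad k=0,\dots,k_0. \tag{3.1}
$$
*More generally, fix $2\le p\le\infty$ and suppose that $\Delta^kf\in L^p$ for $0\le k\le k_0$. Then there is $N\in\Sigma_{CJ}$ such that*
$$
\|\Delta^kV_nf-\Delta^kN\|_K\le C(n^d/J)^{1/p}\,\omega_p^r(\Delta^kf,1/n),\qquad k=0,\dots,k_0. \tag{3.2}
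$$

For real $r>0$ let
$$
B_p^r=\{f:\ \|f\|_p\le1,\ \ E_\nu(f)_p\le\nu^{-r}\text{ for all }\nu\ge1\}.
$$
This class contains a fixed multiple of the unit ball of the Sobolev space $W_p^r(\mathbf S^d)$.

**Theorem 3.** *Fix $0<s\le d$, $A\ge1$, $2\le p\le\infty$, an integer $k_0\ge0$, and $r>2k_0+(d+s)/p$. Suppose that $J(K,\delta)\le A\delta^{-s}$ for $0<\delta\le1$. For every $f\in B_p^r$ and $M\in\mathbf N$ there is $N\in\Sigma_M$ such that*
$$
\|\Delta^kf-\Delta^kN\|_K\le CM^{-\frac1s\left(r-2k-\frac dp\right)-\frac1p},\qquad k=0,\dots,k_0. \tag{3.3}
$$
*In particular, for $p=\infty$ the rate is $M^{-(r-2k)/s}$ whenever $r>2k_0$.*

**Theorem 4.** *Let $\sigma(t)=1/(1+t^2)$. Fix $2\le p\le\infty$, an integer $k\ge0$, and $r>0$. If $J=J(K,1/n)\ge CM\log(2M)$, then there is a smooth $f\in B_p^r$ with*
$$
\inf_{N\in\Sigma_M}\|\Delta^kf-\Delta^kN\|_K\ge c\,n^{2k-r}(n^d/J)^{1/p}. \tag{3.4}
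$$
*If $K$ lies on a great circle, the condition $J\ge CM$ suffices.*

If $J(K,\delta)\sim\delta^{-s}$, then taking $n^s\sim M\log(2M)$ in (3.4) gives the right side of (3.3) with $M\log(2M)$ in place of $M$. So on every such set the exponent in (3.3) is the best one valid for all smooth non-polynomial activations. A logarithmic gap remains in general. It disappears when the set lies on a great circle.

We first compare these results with [10]. For $f\in B_p^r$, the method of [10] gives the uniform error $M^{-(r-2k-d/p)/d}$ on every $K$. Theorem 3 replaces the denominator $d$ by $s$ and gains a further factor $M^{-1/p}$. On a rectifiable curve, for example, the rate for $B_\infty^r$ becomes $M^{-r}$ in every dimension. For $K=\mathbf S^d$ and $p\ge2$, estimate (3.2) recovers (1.2) with $Cn^d$ neurons, and it controls $V_nf-N$ in the uniform norm.

For general smooth activations on Euclidean domains, the rate $M^{-r/d}$ is due to Mhaskar [15]. Li, Mao and Xu [9] recently obtained it on $\mathbf S^d$ in Sobolev norms, with fixed inner weights and coefficient bounds, for analytic activations with prescribed harmonic coefficients. Fu and Wang [6] treat deterministic and random sigmoidal networks. The exponents in these works depend on the ambient dimension. Chen, Ye and Zhang [2] lower the effective dimension for axially symmetric targets, using several layers and a special family of activations. Ivanov and Petrushev [8] prove nonlinear rates on the whole sphere for shifts of the Newtonian kernel.

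Rates governed by the dimension of the data set are known for deep ReLU networks, both on manifolds [21] and on sets of small Minkowski dimension [19]. They are also known for Gaussian kernels [7,17]. These are the closest results to Theorem 3, and they rely on depth or on a particular kernel. The bounds of [16] apply to general kernels, but the target class there is defined by the kernel. We know of no earlier result that gives the rate $M^{-r/s}$ for ordinary smoothness classes with one hidden layer and an arbitrary smooth non-polynomial activation.

Several ideas in the proofs are borrowed. The use of a covariance operator to represent functions by random features is standard [1]. Rescaling at an extremal scale is modelled on Zalcman's lemma [24]. Exact matching of local polynomial data is used in [16]. Partial colouring is used to shorten sums in [14,20,22], and Lemma 2 below is a variant of those arguments. The proof of Theorem 4 is the sign-counting method of [13,23]. What is new is Lemma 1, and its use at all degrees at once with a single covering of $K$.

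Our results have some limitations. The order $k_0$ is fixed, whereas [10] allows $k\le n/2$, and we do not treat $p<2$. We use $\sigma$ on the whole real line, and the constant in the neuron count depends on $\sigma$. The inner weights depend on $f$, and we give no bound on the size of the parameters.

## 4. Proofs

Write $D_hg(t)=g(t+h)-g(t)$. For integers $1\le j<\kappa$, an interval $I$ of length one and a smooth function $g$,
$$
\sum_{l=0}^j\int_I|g^{(l)}|^2\le C\int_I|g|^2+C\int_0^{1/\kappa}\eta^{-2j-2}\int_{\{u:\ u,\,u+\kappa\eta\in I\}}|D_\eta^\kappa g(u)|^2\,du\,d\eta . \tag{4.1}
$$
This is the embedding of the Besov space $B_{2,2}^{j+1/2}(I)$ in $W_2^j(I)$; see [4, Chapters 2 and 6].

**Proof of Lemma 1.** It suffices to construct a family that satisfies (a), whose covariance has the form
$$
\int_Z\Psi_z(x)\Psi_z(x')\,d\lambda(z)=\Gamma(\langle x,x'\rangle),
$$
and for which
$$
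\widehat\Gamma(j)\ge c\nu^{-d},\qquad 0\le j\le2\nu. \tag{4.2}
$$
Indeed, write $Q=\sum_jQ_j$ with $Q_j\in\mathbf H_j$, and put $a(z)=\sum_j\widehat\Gamma(j)^{-1}\int\Psi_zQ_j\,d\mu$. Then $\int a\Psi_z\,d\lambda=Q$ and $\int a^2d\lambda=\sum_j\widehat\Gamma(j)^{-1}\|Q_j\|_2^2$, which gives (b).

*Step 1: an extremal scale.* Put $B=m+d+1$ and $S(T)=\max_{|t|\le T}|\sigma(t)|$. Choose an integer $\alpha\ge B+m+2$. If $S$ has polynomial growth, take $\alpha$ so large that also $S(T)=o(T^{\alpha-1/2})$. Put $\kappa=\alpha+1$. For $T\ge1$ and $0<h\le2T/\kappa$, define
$$
F_T(h)=h^{-\alpha}\left(\int_{-T}^{T-\kappa h}\bigl(h+\min\{t+T,\ T-\kappa h-t\}\bigr)^{2B}\,|D_h^\kappa\sigma(t)|^2dt\right)^{1/2}.
$$
This function is continuous in $h$. It vanishes at $h=2T/\kappa$, and it tends to zero as $h\to0$ because $\kappa>\alpha$. Since $\sigma$ is not a polynomial, some difference $D_{h_0}^\kappa\sigma$ is not identically zero. Hence, for large $T$, the maximum of $F_T$ is attained at some $h_T$, and
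$$
F_T(h_T)\ge F_T(h_0)\ge cT^B. \tag{4.3}
$$

We claim that $\limsup_{T\to\infty}T/h_T=\infty$. Otherwise $h_T\ge cT$ for all large $T$, and so
$$
F_T(h_T)\le CT^{B-\alpha+1/2}S(T). \tag{4.4}
$$
Put $g(u)=\sigma(-T+2Tu)$ on $[0,1]$. The weight in the integral defining $F_T(h)$ is at least $h^{2B}$. Thus (4.4) and maximality give
$$
\int_0^{1-\kappa\eta}|D_\eta^\kappa g|^2\le C\eta^{2(\alpha-B)}S(T)^2,\qquad 0<\eta\le1/\kappa .
$$
By (4.1) with $j=2$ and the Sobolev inequality, $\max|g'|\le CS(T)$. That is, $\max_{|t|\le T}|\sigma'(t)|\le CS(T)/T$. The locally Lipschitz function $S$ therefore satisfies $S'(T)\le CS(T)/T$ for almost all large $T$, so it has polynomial growth. By the choice of $\alpha$, (4.4) now contradicts (4.3). This proves the claim.

*Step 2: rescaling.* Let $T\to\infty$ along a sequence on which $L=2T/h_T-\kappa\to\infty$. Put
$$
\tau(u)=c_T\,\sigma(-T+h_Tu),\qquad \psi=D_1^\kappa\tau,\qquad W(u)=(1+\min\{u,L-u\})^B,
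$$
with $c_T$ chosen so that $\int_0^LW^2\psi^2=1$. These objects depend on $T$, but the constants below do not. The function $\psi$ is a univariate network with $\kappa+1$ neurons. With $L_\eta=L+\kappa-\kappa\eta$, the inequality $F_T(\eta h_T)\le F_T(h_T)$ reads
$$
\int_0^{L_\eta}\bigl(\eta+\min\{u,L_\eta-u\}\bigr)^{2B}|D_\eta^\kappa\tau(u)|^2du\le\eta^{2\alpha}. \tag{4.5}
$$

Let $\eta\le1$ and $0\le u\le L-\kappa\eta$. Then $D_\eta^\kappa\psi(u)$ is a fixed linear combination of the values $D_\eta^\kappa\tau(u+i)$, $0\le i\le\kappa$. At each point $u+i$, the weight in (4.5) is at least $c\eta^{2B}W(u)^2$. Hence
$$
\int_0^{L-\kappa\eta}W^2|D_\eta^\kappa\psi|^2\le C\eta^{2(\alpha-B)}.
$$
Cover $[0,L]$ by unit subintervals with overlap at most two. On each of them $W$ varies by a bounded factor. Apply (4.1) with $j=m+1$ on each interval, multiply by the maximum of $W^2$ there, and add. Since $\alpha-B\ge m+2$, the integral in $\eta$ converges, and
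$$
\sum_{l=0}^{m+1}\int_0^LW^2|\psi^{(l)}|^2\le C. \tag{4.6}
$$

Let $\varphi=W\psi$ on $[0,L]$ and $\varphi=0$ elsewhere, so that $\int_{\mathbf R}\varphi^2=1$. We distinguish whether or not some of this mass stays near the endpoints.

*Step 3: the case of a bump.* Suppose that, for some fixed $R$, the integral of $\varphi^2$ over $[0,R]\cup[L-R,L]$ does not tend to zero. Pass to a subsequence, and replace $\psi(u)$ by $\psi(L-u)$ if necessary, so that $\int_0^R\varphi^2\ge c$. By (4.6) and compact embedding, a further subsequence of the functions $\psi$ converges in $C^m$ on compact subsets of $[0,\infty)$. The limit $g$ is not identically zero, and
$$
\sum_{l=0}^m\int_0^\infty(1+u)^{2B}|g^{(l)}(u)|^2du<\infty. \tag{4.7}
$$
In particular, $\int_0^\infty|g(u)|(1+u)^{d}du<\infty$.

There is $b\ge0$ with $\int_0^\infty g(b+u)u^{d/2-1}du\ne0$. If there were not, applying the same integral transform once more would give $\int_0^\infty g(b+u)u^{d-1}du=0$ for all $b\ge0$. Differentiating $d$ times in $b$ would give $g=0$.

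Fix such a $b$, take $a$ from (2.4) for the function $g(b+\cdot)$, and put $\Lambda=a\nu^2$. On $(Z,\lambda)=(\mathbf S^d,\mu)$ consider the family
$$
x\mapsto\nu^{d/2}g(b+u),\qquad u=\Lambda(1-\langle z,x\rangle).
$$
The eigenvalues of its covariance are $\nu^d$ times the squares of the coefficients in (2.4). This gives (4.2).

Next, $|\nabla u|\le(2\Lambda u)^{1/2}$, and $|\nabla^lu|\le C\Lambda$ for $l\ge2$. So the chain rule gives
$$
|\nabla^lg(b+u)|\le C\Lambda^{l/2}(1+u)^{l/2}\sum_{i\le l}|g^{(i)}(b+u)|.
$$
For fixed $x$, the distribution of $u$ under $d\mu(z)$ has density at most $C\Lambda^{-d/2}u^{d/2-1}$. Thus (a) follows from (4.7).

For a given $\nu$, only the values of $g$ on $[b,b+2\Lambda]$ are used, and (4.2) consists of finitely many inequalities. We may therefore replace $g$ by $\psi$, with $T$ large depending on $\nu$, at the cost of a factor two in the constants. The resulting functions $\Psi_z$ belong to $\Sigma_{\kappa+1}$.

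*Step 4: the case of a wave.* In the remaining case we can choose $R_T\to\infty$ so slowly that the integral of $\varphi^2$ over $[0,2R_T]\cup[L-2R_T,L]$ tends to zero. Put $G=[R_T,L-R_T]$ and
$$
\varphi_t(b)=\mathbf 1_G(b)\,W(b)\,\psi(b+t).
$$
For bounded $t$ we have $W(b)/W(b+t)\to1$ uniformly on $G$. Therefore
$$
\|\varphi_t-\varphi(\cdot+t)\|_{L^2(\mathbf R)}\to0\quad\text{locally uniformly in }t. \tag{4.8}
$$
Also, by (4.6),
$$
\int_GW(b)^2|\psi^{(l)}(b+t)|^2db\le C\qquad(|t|\le R_T/2,\ \ 0\le l\le m). \tag{4.9}
$$
In particular, $\|\varphi_t-\varphi_{t'}\|_{L^2(\mathbf R)}\le C|t-t'|$ in this range.

By (4.8) and the Arzelà–Ascoli theorem, a subsequence of the positive definite functions $t\mapsto\int\varphi(b+t)\varphi(b)\,db$ converges locally uniformly to a continuous function $\mathcal C$ with $\mathcal C(0)=1$. Bochner's theorem gives a probability measure $\rho$ such that
$$
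\mathcal C(t)=\int_{\mathbf R}e^{i\xi t}d\rho(\xi).
$$

The measure $\rho$ is not concentrated at $0$. If it were, then $\mathcal C\equiv1$, and (4.8) would give $\|\varphi_i-\varphi\|_{L^2(\mathbf R)}\to0$ for $i=0,\dots,\kappa$. Since
$$
D_2^\kappa\tau(u)=\sum_{i=0}^\kappa\binom\kappa i\psi(u+i),
$$
it would follow that $\int_GW^2|D_2^\kappa\tau|^2\to4^\kappa$. But for $\eta=2$ the ratio of the weight in (4.5) to $W^2$ tends to one uniformly on $G$. Hence this limit is at most $4^\alpha<4^\kappa$, a contradiction. We may thus fix $0<\xi_0<\xi_1$ with $\rho\{\xi_0\le|\xi|\le\xi_1\}>0$.

Take $a$ from (2.4) for the function $e^{-u}$, and put $\Lambda=a\nu^2/\xi_0^2$. Let $\gamma$ be the centred Gaussian measure on $\mathbf R^{d+1}$ with covariance $\Lambda I$. For $R\le R_T/2$ define
$$
Z=\{|w|\le R\}\times G,\qquad d\lambda=d\gamma(w)\,W(b)^2db,\qquad\Psi_{w,b}(x)=\psi(\langle w,x\rangle+b).
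$$
These functions belong to $\Sigma_{\kappa+1}$. Property (a) follows from the chain rule, (4.9) and the bound $\int(1+|w|)^{2l}d\gamma\le C\nu^{2l}$.

The covariance is rotation invariant. Let first $T\to\infty$ and then $R\to\infty$. By (4.8), the covariance converges uniformly to
$$
\int\mathcal C(\langle w,x-x'\rangle)\,d\gamma(w)=\int_{\mathbf R}e^{-\Lambda\xi^2(1-\langle x,x'\rangle)}d\rho(\xi).
$$
Each kernel under the last integral is positive semidefinite. For $\xi_0\le|\xi|\le\xi_1$, its eigenvalues in degrees $j\le2\nu$ are at least $c\nu^{-d}$, by (2.4). Hence (4.2) holds once $R$ and $T$ are large enough, depending on $\nu$. Its constant does not depend on $\nu$. □

To shorten the integrals in Lemma 1 we use the partial colouring theorem of Lovett and Meka [12] in the following form. *If $y_1,y_2,\dots\in\mathbf R^t$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le t/16$, then there is $x\in[-1,1]^t$ with $|\langle x,y_j\rangle|\le c_j|y_j|_2$ for all $j$, and with $|x_i|=1$ for at least $t/2$ indices.* In [12] there are finitely many vectors, and $|x_i|\ge1-\delta$ for arbitrarily small $\delta$. The stated form follows by compactness.

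**Lemma 2.** *Let $\lambda$ be a finite positive measure on a compact set $Z$. Let $z\mapsto(u_z,v_z)\in\mathbf R^D\times\ell^2$ be continuous, where $D\ge0$, and put $S=\int|v_z|_2\,d\lambda$. For every integer $M\ge64(D+1)$ there are at most $M$ points $z_i$ and numbers $t_i\ge0$ such that*
$$
\sum_it_iu_{z_i}=\int u_z\,d\lambda,\qquad\Bigl|\sum_it_iv_{z_i}-\int v_z\,d\lambda\Bigr|_\infty\le\frac{370\,S}M .
$$

**Proof.** By Carathéodory's theorem, the integral of a continuous map from $Z$ to $\mathbf R^t$ is a nonnegative combination of at most $t+1$ of its values. This settles the case $S=0$, so let $S>0$.

Let $v_z'$ be the part of $v_z$ beyond coordinate $j_0$, and choose $j_0$ so that $\int|v_z'|_2\,d\lambda\le S/M$. Apply Carathéodory's theorem jointly to $u_z$, the first $j_0$ coordinates of $v_z$, and the two norms $|v_z|_2$ and $|v'_z|_2$. This replaces the integral by a finite sum, with no error in $u$ and with $\ell^\infty$ error at most $2S/M$ in $v$. Absorb the coefficients, and call the terms $(u_i,v_i)$. Then $\sum_i|v_i|_2=S$.

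Suppose there are $M'>M$ terms. The set $I$ of indices with $|v_i|_2\le2S/M'$ has $t\ge M'/2$ elements. The vectors $y_j=(v_i(j))_{i\in I}$ satisfy $\sum_j|y_j|_2^2\le t(2S/M')^2$. For $y_j\ne0$ put $c_j=46S/(M'|y_j|_2)$. Then
$$
\sum_je^{-c_j^2/16}\le\sum_j\frac{16}{c_j^2}\le\frac{64\,t}{46^2}\le\frac t{32}.
$$
Since $D+1\le t/32$, we may add $D+1$ constraints with threshold zero. We obtain $x\in[-1,1]^I$, with at least $t/2$ entries equal to $\pm1$, such that
$$
\sum_{i\in I}x_iu_i=0,\qquad\sum_{i\in I}x_i|v_i|_2=0,\qquad\Bigl|\sum_{i\in I}x_iv_i\Bigr|_\infty\le\frac{46S}{M'}.
$$
After changing the sign of $x$ if necessary, at least $t/4$ entries equal $-1$.

Multiply the $i$-th term by $1+x_i$ for each $i\in I$. This preserves $\sum u_i$ and $\sum|v_i|_2$, and leaves at most $7M'/8$ terms. Repeat until at most $M$ terms remain. The errors of these steps add up to at most $8\cdot46\,S/M$. □

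The next lemma combines Lemmas 1 and 2. Polynomials of different degrees are handled in one application of Lemma 2, and this is why no logarithm enters the neuron count.

**Lemma 3.** *Fix integers $q,k_0\ge0$. Suppose that $K$ is covered by $J$ caps of radius $1/n$. Let $Q=\sum_iQ_i$ be a finite sum with $Q_i\in\Pi_{2\nu_i}$ and $1\le\nu_i\le n$. Let $M$ be an integer with $M\ge64$ if $q=0$, and $M\ge CJ$ if $q\ge1$. Then there is $N\in\Sigma_{CM}$ such that*
$$
\|\Delta^k(Q-N)\|_K\le Cn^{2k}\frac{J^{1/2}}M\sum_i\Bigl(\frac{\nu_i}n\Bigr)^q\nu_i^{d/2}\|Q_i\|_2,\qquad k=0,\dots,k_0.
$$

**Proof.** Put $m=q+2k_0+d+1$, and let $x_1,\dots,x_J$ be the centres of the caps. For $F\in C^m(\mathbf S^d)$ write
$$
F_j(\xi)=F(\exp_{x_j}(\xi/n)),\qquad\xi\in\mathbf R^d,\quad|\xi|<2 .
$$
Let $T_jF$ be the Taylor polynomial of $F_j$ at $0$ of degree less than $q$, with $T_jF=0$ if $q=0$. Collect the coefficients of all the $T_jF$ in a vector $u(F)\in\mathbf R^D$. Then $D\le CJ$, and $D=0$ if $q=0$.

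Fix a smooth function $\chi$ supported in $|\xi|<2$ and equal to one on $|\xi|\le1$. Let $c_{j,\iota}$, $\iota\in\mathbf Z^d$, be the Fourier coefficients of $\chi\,(F_j-T_jF)$ on $[-\pi,\pi]^d$. Let $v(F)$ list the real and imaginary parts of all the numbers $(1+|\iota|)^mc_{j,\iota}$. Since $m>2k_0+d$, we may differentiate the Fourier series termwise $2k_0$ times. This shows that
$$
u(F)=0\quad\Longrightarrow\quad\|\Delta^kF\|_K\le Cn^{2k}|v(F)|_\infty\quad(k\le k_0). \tag{4.10}
$$

The map $F_j\mapsto F_j-T_jF$ is bounded on $W_2^m(\{|\xi|<2\})$ and annihilates polynomials of degree less than $q$. Parseval's identity and Poincaré's inequality therefore give
$$
|v(F)|_2^2\le C\sum_{j=1}^J\sum_{l=q}^m\int_{|\xi|<2}|\partial^lF_j|^2d\xi,
$$
where $\partial^l$ denotes all derivatives of order $l$. Moreover, $|\partial^lF_j|\le Cn^{-l}\sum_{l'\le l}|\nabla^{l'}F|$ at corresponding points. Hence the family of Lemma 1 for the degree $\nu_i$, with parameter space $(Z_i,\lambda_i)$, satisfies
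$$
\int_{Z_i}|v(\Psi_z)|_2^2\,d\lambda_i\le CJ(\nu_i/n)^{2q}.
$$

Represent each $Q_i$ by Lemma 1(b), and let $(Z,\lambda)$ be the disjoint union of the spaces $(Z_i,\lambda_i)$. Then $Q=\int_Za(z)\Psi_z\,d\lambda$. By the Cauchy–Schwarz inequality on each $Z_i$,
$$
\int_Z|a(z)|\,|v(\Psi_z)|_2\,d\lambda\le CJ^{1/2}\sum_i(\nu_i/n)^q\nu_i^{d/2}\|Q_i\|_2 .
$$
Apply Lemma 2 to $u_z=a(z)u(\Psi_z)$ and $v_z=a(z)v(\Psi_z)$, and put $N=\sum_lt_la(z_l)\Psi_{z_l}$. Then $N\in\Sigma_{CM}$ and $u(Q-N)=0$, so (4.10) completes the proof. □

**Proof of Theorem 1.** We first discard the part of each $P_i$ that has little effect on $K$. Put
$$
\theta_i=n/\nu_i,\qquad H_i=(\nu_i^d/J)^{1/p}\|P_i\|_p,\qquad U_i=\{x:\operatorname{dist}(x,K)\le\theta_i/\nu_i\}.
$$
Let $h_i$ equal $P_i$ on $U_i\cup\{|P_i|>H_i\}$ and zero elsewhere, and put $Q_i=V_{\nu_i}h_i\in\Pi_{2\nu_i}$.

The function $P_i-h_i$ is bounded by $H_i$ and vanishes on $U_i$. Since $P_i-Q_i=V_{\nu_i}(P_i-h_i)$, estimate (2.2) gives
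$$
\|\Delta^k(P_i-Q_i)\|_K\le C\nu_i^{2k}\theta_i^{-\beta}H_i. \tag{4.11}
$$

The covering of $K$ gives $\mu(U_i)\le CJ\theta_i^d\nu_i^{-d}$. For $2\le p<\infty$ and $P_i\neq0$,
$$
\int_{|P_i|>H_i}P_i^2\,d\mu\le H_i^{2-p}\|P_i\|_p^p=H_i^2J\nu_i^{-d}.
$$
For $p=\infty$ the set $\{|P_i|>H_i\}$ is empty. In both cases,
$$
\nu_i^{d/2}\|Q_i\|_2\le\nu_i^{d/2}\|h_i\|_2\le CJ^{1/2}\theta_i^{d/2}H_i .
$$
Apply Lemma 3 with $q=\lceil\beta+d/2\rceil$ and with $M$ a fixed multiple of $J$. It yields $N\in\Sigma_{CJ}$ such that
$$
\Bigl\|\Delta^k\Bigl(\sum_iQ_i-N\Bigr)\Bigr\|_K\le Cn^{2k}\sum_i\theta_i^{-\beta}H_i .
$$
Add (4.11) and use $\nu_i\le n$. □

**Proof of Theorem 2.** Let $2^I\le n<2^{I+1}$, and let $\bar f=\int f\,d\mu$. Write
$$
V_nf=\bar f+\sum_{i=0}^{I+1}P_i, \tag{4.12}
$$
where
$$
P_0=V_1f-\bar f,\qquad P_i=V_{2^i}f-V_{2^{i-1}}f\quad(1\le i\le I),\qquad P_{I+1}=V_nf-V_{2^I}f .
$$
The degree of $P_i$ is at most $\min\{2^{i+1},2n\}$. By (2.3), for every $k\le k_0$,
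$$
\|P_i\|_p\le C2^{-2ki}\omega_p^r(\Delta^kf,2^{-i})\le C2^{-2ki}(n/2^i)^r\,\omega_p^r(\Delta^kf,1/n).
$$

The constant $\bar f$ needs one neuron, with inner weight zero. The set $K$ is covered by $CJ$ caps of radius $1/(2n)$. Apply Theorem 1 with $2n$ in place of $n$ and with $\beta=r+2k_0+1$. We obtain a single network $N\in\Sigma_{CJ}$ such that, for all $k\le k_0$,
$$
\|\Delta^k(V_nf-N)\|_K\le C(n^d/J)^{1/p}\,\omega_p^r(\Delta^kf,1/n)\sum_{i=0}^{I+1}(2^i/n)^{\beta-2k-r}.
$$
The sum is bounded, which proves (3.2). Finally, $\Delta^k(f-V_nf)=\Delta^kf-V_n\Delta^kf$ has $L^p$ norm at most $C\omega_p^r(\Delta^kf,1/n)$. Taking $p=\infty$ gives (3.1). □

**Proof of Theorem 3.** By (2.2) and Hölder's inequality,
$$
\|\Delta^kP\|_\infty\le C\nu^{2k+d/p}\|P\|_p,\qquad P\in\Pi_\nu. \tag{4.13}
$$
Since $r>2k_0+d/p$, the dyadic expansion of $f$ converges uniformly after applying $\Delta^k$, and $\|\Delta^kf\|_\infty\le C$ for $k\le k_0$. The zero network thus handles bounded $M$. It remains to achieve, for each $n$, the error $Cn^{2k-r+(d-s)/p}$ with $Cn^s$ neurons.

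In (4.12) we now have $\|P_i\|_p\le C2^{-ir}$. Apply Theorem 1 with $2n$ in place of $n$, $J=\lceil A(2n)^s\rceil$ and $\beta=r+1$. It approximates $V_nf$ with the required error and size. For $p=\infty$ this finishes the proof, because $\|\Delta^k(f-V_nf)\|_\infty\le Cn^{2k-r}$.

Let $p<\infty$, and choose $\varepsilon>0$ with $r>2k_0+(d+s+2\varepsilon)/p$. For $i\ge1$ put
$$
P=V_{2^in}f-V_{2^{i-1}n}f,\qquad\nu=2^{i+1}n,\qquad t_i=2^{-\varepsilon i}n^s,\qquad H=(\nu^{d+s}/t_i^2)^{1/p}\|P\|_p .
$$
Then $P\in\Pi_\nu$ and $\|P\|_p\le C\nu^{-r}$. We claim that some $N_i\in\Sigma_{Ct_i}$ satisfies
$$
\|\Delta^k(P-N_i)\|_K\le C\nu^{2k}H,\qquad k\le k_0. \tag{4.14}
$$

If $t_i<1$ or $P=0$, take $N_i=0$ and use (4.13). Otherwise let $Q=V_\nu(P\mathbf 1_{\{|P|>H\}})$. By (2.2), $\|\Delta^k(P-Q)\|_\infty\le C\nu^{2k}H$. Moreover,
$$
\|Q\|_2^2\le H^{2-p}\|P\|_p^p=H^2t_i^2\nu^{-d-s}.
$$
Now use Lemma 3 with $q=0$, with $\lceil A\nu^s\rceil$ caps of radius $1/\nu$, and with $\lceil64t_i\rceil$ in place of $M$. This proves (4.14).

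Only finitely many $N_i$ are nonzero, and together they have at most $C\sum_it_i\le Cn^s$ neurons. By (4.14), their sum approximates $f-V_nf$ with error at most
$$
Cn^{2k-r+(d-s)/p}\sum_{i\ge1}2^{\,i(2k-r+(d+s+2\varepsilon)/p)}\le Cn^{2k-r+(d-s)/p}.
$$
Taking $n\sim M^{1/s}$, with a sufficiently small constant, gives (3.3). □

For the lower bound we use Warren's theorem [23]: *if $J\ge v$, then $J$ real polynomials of degree at most $D$ in $v$ variables take at most $(4eDJ/v)^v$ sign vectors in $\{-1,1\}^J$.*

**Proof of Theorem 4.** A maximal subset of $K$ with mutual distances greater than $1/n$ has at least $J$ points. Choose $J$ of them, $x_1,\dots,x_J$. Fix a smooth function $g$ on $[0,\infty)$ with $g(u)=u^k$ near $0$ and $g(u)=0$ for $u\ge1/20$. For $\epsilon\in\{-1,1\}^J$ put
$$
f_\epsilon(x)=H\sum_{i=1}^J\epsilon_i\,g\bigl(n^2(1-\langle x,x_i\rangle)\bigr),\qquad H=c_0n^{-r}(n^d/J)^{1/p}.
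$$
The summands are supported in disjoint caps of radius $1/(2n)$. By (2.1), $\|\Delta^jf_\epsilon\|_p\le Cc_0n^{2j-r}$ for each fixed $j$. Using this for $j=0$ and for one $j\ge r/2$, we see from (2.3) that $f_\epsilon\in B_p^r$ if $c_0$ is small. Formula (2.1) also gives
$$
\Delta^kf_\epsilon(x_i)=\epsilon_iHn^{2k}\prod_{j=1}^kj(2j+d-2). \tag{4.15}
$$

For $N\in\Sigma_M$, each value $\Delta^kN(x_i)$ is a rational function of the $(d+3)M$ parameters of $N$. Its denominator is positive and its numerator has degree at most $CM$. By Warren's theorem, these $J$ values take at most $(CJ)^{(d+3)M}$ sign vectors in $\{-1,1\}^J$. This is less than $2^J$ if $J\ge CM\log(2M)$ with $C$ large enough.

Choose a sign vector $\epsilon$ that is not taken. Every $N\in\Sigma_M$ then satisfies $\epsilon_i\Delta^kN(x_i)\le0$ for some $i$, and (4.15) gives (3.4).

Finally, suppose that $K$ lies on a great circle. On this circle, $\Delta^kN$ is a trigonometric polynomial of degree at most $CM$ divided by a positive function. It therefore has at most $CM$ sign changes. Number the points $x_i$ along the circle and take alternating signs $\epsilon_i$. This sign vector is not taken once $J\ge CM$ with $C$ large enough, and (3.4) follows as before. □

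## References

[1] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (21) (2017) 1–38.

[2] H. Chen, Q. Ye, S. Zhang, Sharp neural network approximation on spheres: axial symmetry, width, and parameter bounds, arXiv:2612.26860, 2026.

[3] F. Dai, Y. Xu, Approximation Theory and Harmonic Analysis on Spheres and Balls, Springer, New York, 2013.

[4] R. DeVore, G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[5] Z. Ditzian, Jackson-type inequality on the sphere, Acta Math. Hung. 102 (2004) 1–35.

[6] Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797, 2026.

[7] T. Hamm, I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, Ann. Stat. 49 (2021) 3153–3180.

[8] K. Ivanov, P. Petrushev, Nonlinear $n$-term approximation of harmonic functions from shifts of the Newtonian kernel, arXiv:1808.08641, 2018.

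[9] J. Li, T. Mao, J. Xu, Sharp approximation on the sphere by linearized shallow networks with analytic activations, arXiv:2609.26276, 2026.

[10] S. Lin, F. Cao, Simultaneous approximation by spherical neural networks, Neurocomputing 175 (2016) 348–354.

[11] S. Lin, F. Cao, Z. Xu, Essential rate for approximation by spherical neural networks, Neural Netw. 24 (2011) 752–758.

[12] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573–1582.

[13] V. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000) 79–103.

[14] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996) 55–73.

[15] H. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

[16] H. Mhaskar, Dimension independent bounds for general shallow networks, Neural Netw. 123 (2020) 142–152.

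[17] H. Mhaskar, A direct approach for function approximation on data defined manifolds, Neural Netw. 132 (2020) 253–268.

[18] H. Mhaskar, F. Narcowich, J. Ward, Approximation properties of zonal function networks using scattered data on the sphere, Adv. Comput. Math. 11 (1999) 121–137.

[19] R. Nakada, M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, J. Mach. Learn. Res. 21 (174) (2020) 1–38.

[20] V. Reis, T. Rothvoss, Approximate Carathéodory bounds via discrepancy theory, arXiv:2207.03614, 2022.

[21] U. Shaham, A. Cloninger, R. Coifman, Provable approximation properties for deep neural networks, Appl. Comput. Harmon. Anal. 44 (2018) 537–557.

[22] J. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285, 2023.

[23] H. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

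[24] L. Zalcman, A heuristic principle in complex function theory, Amer. Math. Monthly 82 (1975) 813–817.
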